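# A multiplier rule for Henig proper solutions of convex set optimization problems in normed spaces, and the values for which it holds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weak Henig proper solutions, in the sense of the set criterion, of a cone-convex set optimization problem with a cone constraint. Huerga, Jiménez and Novo characterized them by a multiplier rule when the decision space is finite dimensional and the data are upper continuous with cone-compact values. Under a Robinson type constraint qualification and a local boundedness condition, we prove a necessary and sufficient rule in every normed decision space, with a probability measure as multiplier. All compactness assumptions are replaced by one condition on the value of the objective at the reference point, called support compactness. This condition is exact: the rule holds for all such problems with a prescribed value if and only if that value is support compact. For every infinite dimensional decision space, we also determine the support compact values for which finitely many multipliers always suffice, and how many are needed. An example shows that the measure may have to be nonatomic.

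**Keywords** Set optimization · Henig proper efficiency · Lagrange multipliers · Coderivative · Support function

**Mathematics Subject Classification** 49J53 · 90C29 · 90C46 · 90C48

## 1 Introduction

Henig [9] proposed to discard anomalous efficient points of a vector optimization problem by keeping only those that remain efficient after the ordering cone is enlarged. In convex problems these points are detected by strictly positive functionals, so they are well suited to multiplier rules.

With the set criterion, whole values of a set-valued objective $F$ are compared, and one functional at one point of $F(x_0)$ no longer suffices to detect all solutions. Huerga, Jiménez and Novo obtained a multiplier rule for weak minimal solutions of convex problems in [10]. In [11] they introduced Henig proper solutions for the set criterion, and characterized the weak ones by a sum of at most $n+1$ coderivatives of $F$ [11, Theorem 4.2]. That theorem requires the decision space to be $\mathbb R^n$ and the Slater condition to hold. The objective and the constraint must also be upper continuous and cone-compact valued, with compact values at $x_0$.

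The closest work in infinite dimensions is due to Bouza, Quintana, Tammer and Tuan [2], who proved Fermat rules for weak minimal solutions in Banach spaces with a solid ordering cone. Their rule for convex problems involves a weak\* closed convex hull of coderivatives, and assumes a local boundedness property of $F$ and a form of cone-compactness of $F(x_0)$. In finite dimensions, Eichfelder, Quintana and Rocktäschel [5] showed that finitely many image points describe weak minimality for several classes of compact-valued maps, including maps with a convex graph or with polytopal values.

The purpose of this paper is to extend the rule of [11] to arbitrary normed spaces and to find exactly which values $F(x_0)$ it admits. For cone-convex data we prove the following.

- If $F(x_0)$ is *support compact* (Definition 3.1) and a Robinson type qualification holds, weak Henig proper solutions are characterized by a Lagrangian inequality, with no continuity assumption (Theorem 4.2). A local boundedness condition turns this into a coderivative rule (Theorem 4.3), which contains [11, Theorem 4.2]. Support compact sets need not be cone-compact, or even cone-bounded.
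- The rule holds for all problems with $F(x_0)=A$ only if $A$ is support compact (Theorem 5.1). If $A$ is separable and not support compact, the rule already fails on the real line.
- If the decision space is infinite dimensional and $A$ is support compact, a finite sum as in [11] always suffices if and only if, for each dilating cone, $A$ has a bounded number of pairwise disjoint faces. The same numbers give the best bound for the length of the sum (Theorem 5.2).

Several of our tools are known. Comparing sets through support functions is standard in set optimization [3, 8, 13]. Measures as multipliers, and the compactness argument in Theorem 4.3, come from semi-infinite programming and the calculus of suprema of convex functions [1, 12]. Condition (S2) below is related to the approximately Motzkin decomposable sets of Dörfler and Löhne [4], who describe those subsets of $\mathbb R^n$ through the continuity of their support functions.

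Section 2 fixes the notation. Section 3 deals with support compact sets. The multiplier rules are proved in Section 4 and their converses in Section 5. Section 6 contains the conclusions.

## 2 Preliminaries and basic results

Let $X$, $Y$ and $Z$ be real normed spaces. Dual spaces always carry the weak\* topology, cones contain the origin, and $\inf\emptyset=+\infty$. We write $\bar{\mathbb B}$ for the closed unit ball of $Y$, and $P^+$ for the positive polar of a cone $P$.

We use two standard facts; see [15, Sections 2.2 and 2.4] and [6, Chapter 7].

**(F1)** Let $f$ be an extended real-valued convex function on a normed space, finite at $x_0$ and bounded above near $x_0$. Then $f>-\infty$, and $\partial f(x_0)$ is nonempty, bounded and compact. For each direction $d$, the quotient $(f(x_0+td)-f(x_0))/t$ decreases to $\max\{\langle x^*,d\rangle:x^*\in\partial f(x_0)\}$ as $t\downarrow0$.

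**(F2)** Let $\Gamma$ be a compact Hausdorff space. The positive functionals on $\mathcal C(\Gamma)$ are the Radon measures, and the Radon probability measures form a compact convex set. If $\nu$ is such a measure and $\psi:\Gamma\to[-\infty,+\infty)$ is upper semicontinuous, then
$$\int\psi\,d\nu=\inf\Big\{\int h\,d\nu:h\in\mathcal C(\Gamma),\ h\ge\psi\Big\}.$$

### 2.1 Dilating cones and support functions

Throughout, $K\subset Y$ is a nonzero pointed closed convex cone with a base $\Theta$. That is, $\Theta$ is convex, $K=\operatorname{cone}\Theta$ and $\delta:=d(0,\Theta)>0$. The letter $\eta$ always denotes a number in $(0,\delta)$. The Henig dilating cone
$$K_\eta:=\operatorname{cl}\operatorname{cone}(\Theta+\eta\bar{\mathbb B})$$
is convex and pointed, and $K\setminus\{0\}\subset\operatorname{int}K_\eta$ [7, Lemma 3.2.51].

We fix $e\in\Theta$ and put
$$\Lambda_\eta:=\{y^*\in K_\eta^+:\langle y^*,e\rangle=1\},\qquad K^\Delta(\Theta):=\{y^*\in Y^*:\inf\nolimits_\Theta y^*>0\}.$$
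One has $y^*\in K_\eta^+$ if and only if $\inf_\Theta y^*\ge\eta\|y^*\|$. Hence $\Lambda_\eta$ is a nonempty compact convex set whose elements have norm at most $1/\eta$, and it grows as $\eta$ decreases. Moreover,
$$K^\Delta(\Theta)=\{ty^*:t>0,\ y^*\in\Lambda_\eta,\ \eta\in(0,\delta)\}.\tag{1}$$

For $A\subset Y$ we define
$$\sigma_A(y^*):=\inf_{a\in A}\langle y^*,a\rangle,\qquad A[y^*]:=\{a\in A:\langle y^*,a\rangle=\sigma_A(y^*)\},$$
$$\Gamma_\eta(A):=\{y^*\in\Lambda_\eta:\sigma_A(y^*)>-\infty\}.$$
We call $A[y^*]$ a *face* of $A$. The function $\sigma_A$ is concave and upper semicontinuous.

A point $a\in A$ is Henig proper efficient, written $a\in\mathrm{He}(A,\Theta)$, if $(A-a)\cap(-\operatorname{int}K_\eta)=\emptyset$ for some $\eta$ (see [11, Proposition 2.1]). Clearly $A[y^*]\subset\mathrm{He}(A,\Theta)$ for $y^*\in\Lambda_\eta$. A nonempty set is $K$-compact if each of its covers by sets $U+K$, with $U$ open, has a finite subcover.

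**Lemma 2.1** *Let $A\ne\emptyset$ with $A+K$ convex. Then $y\in A+\operatorname{int}K_\eta$ if and only if $\langle y^*,y\rangle>\sigma_A(y^*)$ for all $y^*\in\Lambda_\eta$.*

*Proof* The elements of $\Lambda_\eta$ are positive on $\operatorname{int}K_\eta$, which gives necessity. The set $A+\operatorname{int}K_\eta=(A+K)+\operatorname{int}K_\eta$ is open and convex. If it does not contain $y$, some $y^*\neq0$ satisfies $\langle y^*,y\rangle\le\langle y^*,a+k\rangle$ for all $a\in A$ and $k\in\operatorname{int}K_\eta$. Then a positive multiple of $y^*$ lies in $\Lambda_\eta$, and $\langle y^*,y\rangle\le\sigma_A(y^*)$. ∎

### 2.2 Set-valued maps and solution notions

Let $F:X\rightrightarrows Y$ and $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$. The map $F$ is $K$-convex if the graph of $F+K$ is convex. It is $K$-Hausdorff upper continuous ($K$-H-u.c.) if, for all $\bar x\in X$ and $\varepsilon>0$, one has $F(x)\subset F(\bar x)+\varepsilon\bar{\mathbb B}+K$ for $x$ near $\bar x$.

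Let $N$ denote the normal cone of convex analysis. For $K$-convex $F$ and $b\in F(x_0)$, the coderivative is
$$D^*(F+K)(x_0,b)(y^*):=\{x^*\in X^*:(x^*,-y^*)\in N(\operatorname{gr}(F+K),(x_0,b))\}.$$
These notions and the next lemma make sense for any convex cone in place of $K$.

**Lemma 2.2** *Let $F$ be $K$-convex, $b\in F(x_0)$, $y^*\in K^+$ and $f(x):=\sigma_{F(x)}(y^*)$. Then $f$ is convex, and $f(x)\le\|y^*\|\,d(0,F(x)+K)$ on $\operatorname{dom}F$. The set $D^*(F+K)(x_0,b)(y^*)$ equals $\partial f(x_0)$ if $b\in F(x_0)[y^*]$, and is empty otherwise.*

*Proof* The first assertions follow from $f(x)=\sigma_{F(x)+K}(y^*)$. By definition, $x^*$ belongs to the coderivative if and only if $f(x)\ge\langle y^*,b\rangle+\langle x^*,x-x_0\rangle$ for all $x$. At $x=x_0$ this forces $\langle y^*,b\rangle=f(x_0)$. ∎

**Definition 2.1** ([11, Definitions 2.3 and 3.1]) Let $S\subset X$ and $x_0\in S\cap\operatorname{dom}F$.

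(i) We write $x_0\in\mathrm{wMin}_l(F,S,K_\eta)$ if, for every $x\in S$,
$$F(x_0)\subset F(x)+\operatorname{int}K_\eta\ \Longrightarrow\ F(x)\subset F(x_0)+\operatorname{int}K_\eta.$$

(ii) The point $x_0$ is a weak Henig proper solution, written $x_0\in\mathrm{wHe}_l(F,S,\Theta)$, if (i) holds for some $\eta$.

## 3 Support compact sets

In this section we introduce the condition that will replace compactness, and we collect the properties needed later.

**Definition 3.1** A nonempty set $A\subset Y$ is *support compact* (with respect to $\Theta$) if the following hold for every $\eta$:

**(S1)** $\Gamma_\eta(A)\ne\emptyset$, and $A[y^*]\neq\emptyset$ for all $y^*\in\Gamma_\eta(A)$;

**(S2)** for each $\varepsilon>0$ there is a nonempty finite set $B\subset A$ such that $\sigma_B\le\sigma_A+\varepsilon$ on $\Gamma_\eta(A)$.

For such a set, $p_\eta(A)\in\mathbb N\cup\{\infty\}$ is the supremum of the integers $k$ for which there are $y_1^*,\dots,y_k^*\in\Gamma_\eta(A)$ with pairwise disjoint faces $A[y_i^*]$.

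**Proposition 3.1** *A nonempty set $A$ is support compact in each of the following cases:*

*(i) $A$ is $K$-compact;*

*(ii) $Y$ is finite dimensional, and $A+K$ is closed and convex with recession cone $K$;*

*(iii) $A=A_0+R$, where $A_0$ is support compact and $R$ is a cone, and $\Gamma_\eta(A)\ne\emptyset$ for all $\eta$.*

*Proof* (i) Given $\varepsilon>0$, $K$-compactness provides a finite $B\subset A$ with $A\subset B+\varepsilon\eta\bar{\mathbb B}+K$. Thus $\sigma_A\ge\sigma_B-\varepsilon$ on $\Lambda_\eta$, which gives (S2) and $\Gamma_\eta(A)=\Lambda_\eta$. Suppose that $A[y^*]=\emptyset$ for some $y^*\in\Lambda_\eta$. Then the open half-spaces $\{y:\langle y^*,y\rangle>\sigma_A(y^*)+1/k\}$, $k\in\mathbb N$, cover $A$ and have no finite subcover. They are stable under addition of $K$, which contradicts $K$-compactness.

(ii) Fix $a_0\in A$ and let
$$L:=\{y\in A+K:\langle y^*,y-a_0\rangle\le0\text{ for some }y^*\in\Lambda_\eta\}.$$
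This set is closed because $\Lambda_\eta$ is compact. If it were unbounded, normalizing and passing to a limit would give a unit recession direction $k\in K$ and some $y^*\in\Lambda_\eta$ with $\langle y^*,k\rangle\le0$, contrary to (1). So $L$ is compact.

Each $y^*\in\Lambda_\eta$ therefore attains its infimum over $A+K$ at a point $a+k\in L$, and then also at $a\in A$. This proves (S1). If $\{a_j+k_j\}$ is a finite $\varepsilon\eta$-net of $L$, with $a_j\in A$ and $k_j\in K$, then $B:=\{a_j\}$ satisfies (S2).

(iii) One has $A_0\subset A$ and $\Gamma_\eta(A)=\Gamma_\eta(A_0)\cap R^+$, and $\sigma_A=\sigma_{A_0}$ on this set. ∎

**Example 3.1** (a) For $K=\mathbb R^2_+$, the set $A=\{(t,-\log t):t>0\}$ is support compact by (ii). It is not contained in the sum of $K$ and a bounded set.

(b) Let $Y=\ell^2$ and $K=\ell^2_+$. Let $e$ be a unit vector with positive coordinates, $\Theta=\{y\in K:\langle e,y\rangle=1\}$ and $A=\bar{\mathbb B}$. If $(h_k)$ is the canonical basis, then
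$$y_k^*:=\frac{e+h_k}{\langle e+h_k,e\rangle}\in\Lambda_{1/2}.$$
We have $\sigma_A(y_k^*)\to-\sqrt2$, whereas $\langle y_k^*,b\rangle\to\langle e,b\rangle\ge-1$ for each $b\in A$. So (S2) fails, although $A$ is convex and weakly compact.

**Lemma 3.1** *Let $A$ be support compact and $\Gamma:=\Gamma_\eta(A)$.*

*(i) $\Gamma$ is convex and compact, and $\sigma_A$ is continuous on $\Gamma$.*

*(ii) If $p_\eta(A)<\infty$ and $\Sigma\subset\Gamma$ is countable, then some set of at most $p_\eta(A)$ points meets $A[y^*]$ for all $y^*\in\Sigma$.*

*(iii) If $p_\eta(A)=\infty$, there is an infinite sequence in $\Gamma$ with pairwise disjoint faces.*

*Proof* (i) Convexity follows from the concavity of $\sigma_A$. Take $B$ from (S2) with $\varepsilon=1$. Then $\Gamma=\{y^*\in\Lambda_\eta:\sigma_A(y^*)\ge\sigma_B(y^*)-1\}$, and this set is closed because $\sigma_B$ is continuous. By (S2), $\sigma_A$ is a uniform limit of continuous functions on $\Gamma$.

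(ii) and (iii). Let $\Sigma\subset\Gamma$ be nonempty and countable. Consider the subsets $J\subset\Sigma$ whose faces have the finite intersection property, and let $\mathcal J$ be the family of maximal ones. By Zorn's lemma, $\mathcal J$ covers $\Sigma$.

Enumerate $J\in\mathcal J$ as $(y_j^*)_{j\ge1}$, with repetitions if necessary, and set $y_J^*:=\sum_j2^{-j}y_j^*$. This functional is the limit of the convex combinations $2^{-m}y_1^*+\sum_{j\le m}2^{-j}y_j^*$, so it lies in $\Gamma$. The function $\sigma_A$ is affine on $\operatorname{conv}\{y_1^*,\dots,y_m^*\}$, because these functionals have a common minimizer on $A$. By continuity, $\sigma_A(y_J^*)=\sum_j2^{-j}\sigma_A(y_j^*)$. Thus, for $a\in A$,
$$\langle y_J^*,a\rangle-\sigma_A(y_J^*)=\sum_j2^{-j}\big(\langle y_j^*,a\rangle-\sigma_A(y_j^*)\big).$$
All terms are nonnegative, so $A[y_J^*]=\bigcap_{y^*\in J}A[y^*]$. This set is nonempty by (S1).

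By maximality, the faces $A[y_J^*]$, $J\in\mathcal J$, are pairwise disjoint. Every face $A[y^*]$ with $y^*\in\Sigma$ contains one of them. Choosing a point in each $A[y_J^*]$ proves (ii). For (iii), take $\Sigma$ containing arbitrarily large finite families with pairwise disjoint faces. Then $\mathcal J$ must be infinite. ∎

For compact sets, $p_\eta$ counts vertices in the following sense.

**Proposition 3.2** *Let $A$ be nonempty and compact, and $k\in\mathbb N$. Then $p_\eta(A)\le k$ if and only if $A\subset\operatorname{conv}B+K_\eta$ for some $B\subset A$ with at most $k$ points.*

*Proof* If such a set $B$ exists, then $\sigma_B=\sigma_A$ on $\Lambda_\eta$. So $B$ meets $A[y^*]$ for every $y^*\in\Lambda_\eta$, and $p_\eta(A)\le k$.

Conversely, let $p_\eta(A)\le k$. By Lemma 3.1(ii), the compact sets
$$\{(b_1,\dots,b_k)\in A^k:\min\nolimits_i\langle y^*,b_i\rangle=\sigma_A(y^*)\},\qquad y^*\in\Lambda_\eta,$$
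have the finite intersection property. A common point gives a set $B$ with $\sigma_B=\sigma_A$ on $\Lambda_\eta$. Since $\operatorname{conv}B+K_\eta$ is closed and convex, separation shows that it contains $A$. ∎

We end the section by expressing weak minimality through support functions.

**Lemma 3.2** *Let $F$ be $K$-convex, $S$ convex and $x_0\in S$, and assume that $A:=F(x_0)$ is support compact. Then $x_0\in\mathrm{wMin}_l(F,S,K_\eta)$ if and only if no $x\in S$ satisfies*
$$\sigma_{F(x)}(y^*)<\sigma_A(y^*)\quad\text{for all }y^*\in\Gamma_\eta(A).\tag{2}$$

*Proof* Suppose that $x\in S$ satisfies (2), and let $x':=(x+x_0)/2\in S$. Then $x,x'\in\operatorname{dom}F$, and $\sigma_{F(x')}\le\frac12\sigma_{F(x)}+\frac12\sigma_A$ on $\Lambda_\eta$. So $\sigma_{F(x')}<\sigma_A$ on $\Gamma_\eta(A)$, and $\sigma_{F(x')}=-\infty$ on the rest of $\Lambda_\eta$. Lemma 2.1 gives $A\subset F(x')+\operatorname{int}K_\eta$. The inclusion $F(x')\subset A+\operatorname{int}K_\eta$ would imply $\sigma_{F(x')}\ge\sigma_A$ on the nonempty set $\Gamma_\eta(A)$, so it fails. Hence $x_0\notin\mathrm{wMin}_l(F,S,K_\eta)$.

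Conversely, if $x_0\notin\mathrm{wMin}_l(F,S,K_\eta)$, then $A\subset F(x)+\operatorname{int}K_\eta$ for some $x\in S$. Given $y^*\in\Gamma_\eta(A)$, choose $b\in A[y^*]$. By Lemma 2.1, $\sigma_{F(x)}(y^*)<\langle y^*,b\rangle=\sigma_A(y^*)$. ∎

## 4 Lagrange multipliers for Henig proper solutions

Let $C\subset Z$ be a convex cone, $G:X\rightrightarrows Z$, and let $Q\subset X$ be convex. We consider the problem
$$\text{Minimize }F(x)\quad\text{subject to}\quad x\in S:=\{x\in Q:G(x)\cap(-C)\ne\emptyset\}.\tag{CSOP}$$
The set $S$ is convex when $G$ is $C$-convex. We first recall the result to be extended. It is not used in our proofs.

**Theorem 4.1** ([11, Theorem 4.2]) *Let $X=\mathbb R^n$ and $x_0\in S$. Let $\Theta$ be closed, and let $C$ be closed and solid. Suppose the following:*

*(i) $F(x_0)$ is compact, and $F$ is $K$-convex, $K$-H-u.c. and $K$-compact valued;*

*(ii) $G$ has the same properties with respect to $C$;*

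*(iii) $G(x_1)\cap(-\operatorname{int}C)\neq\emptyset$ for some $x_1\in Q$.*

*Then $x_0\in\mathrm{wHe}_l(F,S,\Theta)$ if and only if*
$$0\in\sum_{i=1}^rD^*(F+K)(x_0,b_i)(y_i^*)+\lambda D^*(G+C)(x_0,z_0)(z^*)+N(Q,x_0)$$
*for some $1\le r\le n+1$, $b_i\in\mathrm{He}(F(x_0),\Theta)$, $y_i^*\in K^\Delta(\Theta)$, $z_0\in G(x_0)\cap(-C)$, $z^*\in C^+$ and $\lambda\ge0$, where $\langle z^*,z_0\rangle=0$, and $\lambda=0$ if $G(x_0)$ meets $-\operatorname{int}C$.*

We use the following qualification, of the type introduced by Robinson [14].

**(CQ)** There is $Q_0\subset Q$ such that $0\in\operatorname{int}(G(Q_0)+C)$ and $\sup_{x\in Q_0}d(0,F(x)+K)<\infty$.

It does not require $C$ to be solid. It holds with $Q_0=\{x_1\}$ for any Slater point $x_1\in\operatorname{dom}F$.

Our first rule makes no use of the topology of $X$.

**Theorem 4.2** *Let $x_0\in S$. Suppose the following:*

*(i) $F$ is $K$-convex and $G$ is $C$-convex;*

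*(ii) $F(x_0)$ is support compact;*

*(iii) (CQ) holds.*

*Then $x_0\in\mathrm{wHe}_l(F,S,\Theta)$ if and only if there exist $\eta$, a Radon probability measure $\nu$ on $\Gamma_\eta(F(x_0))$ and $z^*\in C^+$ such that*
$$\int\sigma_{F(x)}\,d\nu+\langle z^*,z\rangle\ \ge\ \int\sigma_{F(x_0)}\,d\nu\qquad\text{for all }x\in Q\cap\operatorname{dom}F,\ z\in G(x).\tag{3}$$

*Proof* Fix $\eta$, and write $A:=F(x_0)$ and $\Gamma:=\Gamma_\eta(A)$. We show that $\nu$ and $z^*$ exist if and only if $x_0\in\mathrm{wMin}_l(F,S,K_\eta)$. For $x\in\operatorname{dom}F$, let
$$\psi_x:=\sigma_{F(x)}-\sigma_A:\Gamma\to[-\infty,+\infty).$$
This function is upper semicontinuous by Lemma 3.1(i), and $\psi_x(y^*)$ is convex in $x$.

($\Leftarrow$) If $x\in S$ satisfied (2), then $\int\psi_x\,d\nu<0$, and (3) would fail for $z\in G(x)\cap(-C)$. Now apply Lemma 3.2.

($\Rightarrow$) The set
$$E:=\{h\in\mathcal C(\Gamma):h\ge\psi_x\text{ for some }x\in S\cap\operatorname{dom}F\}$$
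is convex and contains $0$. By Lemma 3.2, it does not meet the open convex set $O$ of strictly negative continuous functions. Separate $E$ from $O$. Since $O$ is invariant under positive scaling, we obtain a nonzero functional that is nonpositive on $O$ and nonnegative on $E$. After normalization, it is a Radon probability measure $\nu$.

Put $\varphi(x):=\int\psi_x\,d\nu$ for $x\in\operatorname{dom}F$. Then $\varphi$ is convex and $\varphi(x_0)=0$. By (F2), $\varphi\ge0$ on $S\cap\operatorname{dom}F$. Consequently, the function
$$v(z):=\inf\{\varphi(x):x\in Q\cap\operatorname{dom}F,\ z\in G(x)+C\},\qquad z\in Z,$$
is convex and $v(0)=0$. Lemma 2.2 gives
$$\varphi(x)\le\eta^{-1}d(0,F(x)+K)+\max\nolimits_\Gamma|\sigma_A|.$$
So $v$ is bounded above on $G(Q_0)+C$, which is a neighbourhood of $0$. By (F1) there is $-z^*\in\partial v(0)$. This means that
$$\varphi(x)+\langle z^*,z\rangle\ge0\qquad\text{for all }x\in Q\cap\operatorname{dom}F,\ z\in G(x)+C,$$
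and (3) follows. Taking $x=x_0$ and using $C\subset G(x_0)+C$, we get $z^*\in C^+$. ∎

For the coderivative form we add a local boundedness condition.

**(B)** The functions $d(0,F(\cdot)+K)$ and $d(0,G(\cdot)+C)$ are bounded on a neighbourhood of $x_0$.

We define
$$T_\eta:=\{(y^*,x^*)\in\Lambda_\eta\times X^*:x^*\in D^*(F+K)(x_0,b)(y^*)\text{ for some }b\in\mathrm{He}(F(x_0),\Theta)\}.$$
If $\mu$ is a Radon probability measure on a compact subset of $T_\eta$, then $\int x^*\,d\mu$ denotes the functional $d\mapsto\int\langle x^*,d\rangle\,d\mu(y^*,x^*)$.

**Theorem 4.3** *Assume the hypotheses of Theorem 4.2 and (B). Let $z_0$ be any point of $G(x_0)\cap(-C)$.*

*(a) (Integral rule) $x_0\in\mathrm{wHe}_l(F,S,\Theta)$ if and only if there exist $\eta$, a Radon probability measure $\mu$ on a compact subset of $T_\eta$, and $z^*\in C^+$ with $\langle z^*,z_0\rangle=0$, such that*
$$0\in\int x^*\,d\mu+D^*(G+C)(x_0,z_0)(z^*)+N(Q,x_0).\tag{4}$$

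*(b) (Finite rule) Suppose that $r_\eta:=\min\{\dim X+1,\ p_\eta(F(x_0))\}$ is finite for every $\eta$. Then $x_0\in\mathrm{wHe}_l(F,S,\Theta)$ if and only if there exist a positive integer $r\le\sup_\eta r_\eta$, points $b_i\in\mathrm{He}(F(x_0),\Theta)$, functionals $y_i^*\in K^\Delta(\Theta)$, and $z^*\in C^+$ with $\langle z^*,z_0\rangle=0$, such that*
$$0\in\sum_{i=1}^rD^*(F+K)(x_0,b_i)(y_i^*)+D^*(G+C)(x_0,z_0)(z^*)+N(Q,x_0).\tag{5}$$

*Proof* Fix $\eta$, and keep the notation $A$, $\Gamma$, $\psi_x$ of the previous proof. Put $f_{y^*}(x):=\sigma_{F(x)}(y^*)$. By Lemma 2.2 and (S1),
$$T_\eta=\{(y^*,x^*):y^*\in\Gamma,\ x^*\in\partial f_{y^*}(x_0)\}.\tag{6}$$

We first check that $T_\eta$ is nonempty and compact. By (B) and Lemmas 2.2 and 3.1(i), there are $c,\rho>0$ such that $f_{y^*}(x)-f_{y^*}(x_0)\le c$ whenever $y^*\in\Gamma$ and $\|x-x_0\|\le\rho$. So (F1) applies to each $f_{y^*}$ with $y^*\in\Gamma$, and $\|x^*\|\le c/\rho$ on $T_\eta$. Inside $\Gamma\times X^*$, the set $T_\eta$ is defined by the inequalities
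$$\langle y^*,y\rangle-\sigma_A(y^*)\ge\langle x^*,x-x_0\rangle,\qquad(x,y)\in\operatorname{gr}F.$$
These are closed conditions, because $\sigma_A$ is continuous on $\Gamma$. The Banach–Alaoglu theorem gives compactness.

(a) ($\Leftarrow$) Let $x\in S$ and $z\in G(x)\cap(-C)$. Every $w^*\in D^*(G+C)(x_0,z_0)(z^*)$ satisfies $\langle w^*,x-x_0\rangle\le\langle z^*,z-z_0\rangle\le0$. Hence (4) yields $\int\langle x^*,x-x_0\rangle\,d\mu\ge0$, and so $\langle x^*,x-x_0\rangle\ge0$ for some $(y^*,x^*)\in T_\eta$. By (6), $\sigma_{F(x)}(y^*)\ge\sigma_A(y^*)$. Thus no $x\in S$ satisfies (2), and Lemma 3.2 applies.

($\Rightarrow$) Let $x_0\in\mathrm{wMin}_l(F,S,K_\eta)$. Take $\nu$ on $\Gamma$ and $z^*\in C^+$ satisfying (3), and put $g(x):=\inf_{z\in G(x)}\langle z^*,z\rangle$. Inequality (3) at $x_0$ gives $g(x_0)\ge0$, while $g(x_0)\le\langle z^*,z_0\rangle\le0$. Therefore $g(x_0)=\langle z^*,z_0\rangle=0$. By Lemma 2.2,
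$$\partial g(x_0)=D^*(G+C)(x_0,z_0)(z^*),$$
and by (B), fact (F1) applies to $g$.

Let $M$ be the set of all $\int x^*\,d\mu$, where $\mu$ is a Radon probability measure on $T_\eta$. It is convex and bounded, and it is compact by (F2). So $M+\partial g(x_0)+N(Q,x_0)$ is closed and convex. Suppose that it does not contain $0$. Strict separation gives a vector $d\in X$ that is nonpositive on $N(Q,x_0)$ and satisfies
$$\max_{x^*\in M}\langle x^*,d\rangle+\max_{w^*\in\partial g(x_0)}\langle w^*,d\rangle<0.$$
By the bipolar theorem, $d\in\operatorname{cl}\operatorname{cone}(Q-x_0)$. The left-hand side is continuous and positively homogeneous in $d$, so we may assume that $x_0+d\in Q$. Choose $\beta$ with
$$\max_{x^*\in M}\langle x^*,d\rangle<\beta<-\max_{w^*\in\partial g(x_0)}\langle w^*,d\rangle.$$

For small $t>0$ we have $x_0+td\in Q\cap\operatorname{dom}F$. The sets
$$O_t:=\{y^*\in\Gamma:\psi_{x_0+td}(y^*)<t\beta\}$$
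are open in $\Gamma$. By (6), $M$ contains $\partial f_{y^*}(x_0)$ for every $y^*\in\Gamma$. So (F1) shows that the sets $O_t$ increase as $t\downarrow0$ and cover $\Gamma$. By compactness, $O_t=\Gamma$ for all small $t$.

By (F1) we also have $g(x_0+td)<-t\beta$ for all small $t$. For such $t$ there is $z\in G(x_0+td)$ with
$$\int\psi_{x_0+td}\,d\nu+\langle z^*,z\rangle<0.$$
This contradicts (3), and (4) is proved.

(b) ($\Leftarrow$) By (1), all the functionals $y_i^*/\langle y_i^*,e\rangle$ lie in one set $\Lambda_\eta$. Dividing (5) by $\sum_i\langle y_i^*,e\rangle$ gives (4) with a finitely supported measure and a rescaled $z^*$.

($\Rightarrow$) Take $\eta$, $\mu$ and $z^*$ from (a). Let $M_0$ be the projection of $T_\eta$ on $X^*$, and let $M_1$ be the set of convex combinations of at most $r_\eta$ points of $M_0$. Both sets are compact. We claim that $\operatorname{conv}M_0=M_1$.

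If $r_\eta=\dim X+1$, this is Carathéodory's theorem. Otherwise $r_\eta=p_\eta(A)$. Consider a convex combination of finitely many pairs $(y_j^*,x_j^*)\in T_\eta$. By Lemma 3.1(ii), a set $B$ of at most $r_\eta$ points meets every face $A[y_j^*]$. Assign each index $j$ to a point $b\in B\cap A[y_j^*]$. By (6) and Lemma 2.2, $x_j^*\in D^*(F+K)(x_0,b)(y_j^*)$. The graph of this coderivative is convex, so the weighted average of the pairs assigned to $b$ belongs to $T_\eta$. This proves the claim.

It follows that $\int x^*\,d\mu\in\operatorname{cl}\operatorname{conv}M_0=M_1$. Write this functional as $\sum_{i=1}^r\lambda_ix_i^*$, with $r\le r_\eta$, $\lambda_i>0$ and $(\bar y_i^*,x_i^*)\in T_\eta$. Then (5) holds with $y_i^*:=\lambda_i\bar y_i^*$. ∎

**Remark 4.1** (i) Suppose that $F$ and $G$ are cone-convex with nonempty values. Then the functions in (B) are finite and convex, so (B) is automatic when $\dim X<\infty$. If the maps are also cone-H-u.c., these functions are lower semicontinuous, and (B) holds in every Banach space $X$.

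(ii) Theorem 4.1 follows from Theorem 4.3(b), by part (i) and Proposition 3.1(i). For necessity one takes $\lambda=1$, unless $G(x_0)$ meets $-\operatorname{int}C$. In that case $g(x_0)=0$ forces $z^*=0$, the constraint term is $\{0\}$, and one takes $\lambda=0$. For sufficiency one replaces $z^*$ by $\lambda z^*$. Thus, for maps with nonempty values, all the continuity and compactness hypotheses of Theorem 4.1 can be replaced by the support compactness of $F(x_0)$.

(iii) The set $M$ in the proof is the closed convex hull of $M_0$. So (4) can also be written with a weak\* closed convex hull, which is the form used in [2].

## 5 The values for which the multiplier rules hold

We now prove that the conditions on $F(x_0)$ in Theorem 4.3 are necessary, even for unconstrained Lipschitz problems.

Let $A\subset Y$ be nonempty with $A+K$ convex, as is every nonempty value of a $K$-convex map. Let $\mathcal F(X,A)$ be the class of $K$-convex maps $F:X\rightrightarrows Y$ with $F(0)=A$ such that, for some $c>0$,
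$$F(x)+c\|x-x'\|e\subset F(x')+K\qquad\text{for all }x,x'\in X.\tag{7}$$
These maps have nonempty values and are $K$-H-u.c. We take $x_0=0$, $Q=X$, $Z=\{0\}$ and $G\equiv\{0\}$. Then (CQ) and (B) hold, and the last two terms in (4) and (5) vanish.

**Definition 5.1** The *integral rule is valid for $(X,A)$* if every $F\in\mathcal F(X,A)$ with $0\in\mathrm{wHe}_l(F,X,\Theta)$ has multipliers as in (4). The *finite rule is valid for $(X,A)$* if every such $F$ has multipliers as in (5), for some $r\ge1$.

As in the proof of Theorem 4.3(b), multipliers for (5) give multipliers for (4). All our counterexamples come from the following construction.

**Lemma 5.1** *Fix $\eta$ and an index set $I$, possibly empty. For $i\in I$, let $y_i^*\in\Lambda_\eta$ and let $\alpha_i\le\sigma_A(y_i^*)$ be real. Let $u^*$ and $u_i^*$, $i\in I$, form a bounded family in $X^*$. Define*
$$\Phi(x):=\{y\in A+K+\langle u^*,x\rangle e:\ \langle y_i^*,y\rangle\ge\alpha_i+\langle u_i^*,x\rangle\text{ for all }i\in I\},$$
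*and set $F(0):=A$ and $F(x):=\Phi(x)$ for $x\ne0$. Then the following hold.*

*(i) $F+K=\Phi$ and $F\in\mathcal F(X,A)$.*

*(ii) Suppose that, whenever $\langle u^*,x\rangle<0$, there are $i\in I$ and $a\in A$ with $\langle y_i^*,a\rangle\le\alpha_i+\langle u_i^*,x\rangle$. Then $0\in\mathrm{wHe}_l(F,X,\Theta)$.*

*(iii) Let $b\in A$, $\langle y^*,e\rangle=1$ and $x^*\in D^*(F+K)(0,b)(y^*)$. For $\gamma>0$, put $I(b,\gamma):=\{i\in I:\langle y_i^*,b\rangle\le\alpha_i+\gamma\}$. Then*
$$\langle x^*,d\rangle\le\sup\big(\{\langle u^*,d\rangle\}\cup\{\langle u_i^*,d\rangle:i\in I(b,\gamma)\}\big)\qquad\text{for all }d\in X.\tag{8}$$

*Proof* (i) The graph of $\Phi$ is an intersection of convex sets, $\Phi+K=\Phi$ and $\Phi(0)=A+K$. Since $e\in K$ and $\langle y_i^*,e\rangle=1$, inclusion (7) holds for any common bound $c$ of $\|u^*\|$ and the $\|u_i^*\|$.

(ii) Suppose that $A\subset F(x)+\operatorname{int}K_\eta$. If $\langle u^*,x\rangle<0$, the hypothesis gives $\langle y_i^*,a\rangle\le\sigma_{F(x)}(y_i^*)$, contrary to Lemma 2.1. So $\langle u^*,x\rangle\ge0$, and then $F(x)\subset A+K$. It follows that
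$$F(x)\subset A+K\subset F(x)+\operatorname{int}K_\eta\subset A+\operatorname{int}K_\eta.$$

(iii) Let $m$ be the right-hand side of (8). We claim that $b+tme\in\Phi(td)$ for small $t>0$. The choice of $m$ gives membership in $A+K+\langle u^*,td\rangle e$, as well as the inequalities with $i\in I(b,\gamma)$. The other inequalities have slack greater than $\gamma$ at $t=0$. Since $(u_i^*)$ is bounded, they hold simultaneously for small $t$. The definition of the coderivative now gives $\langle x^*,td\rangle\le\langle y^*,tme\rangle=tm$. ∎

**Theorem 5.1** *Let $A\subset Y$ be nonempty with $A+K$ convex. The following statements are equivalent:*

*(i) $A$ is support compact.*

*(ii) The integral rule is valid for $(X,A)$ for every Banach space $X$.*

*If $A$ is separable and $X\ne\{0\}$ is any fixed normed space, they are also equivalent to:*

*(iii) The integral rule is valid for $(X,A)$.*

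*Proof* By Theorem 4.3(a), statement (i) implies (ii) and (iii). Suppose that (S1) or (S2) fails for some $\eta$, and let $\Gamma:=\Gamma_\eta(A)$. We distinguish four cases. In the first three, $X\neq\{0\}$ is arbitrary. We fix $u^*\in X^*\setminus\{0\}$ and apply Lemma 5.1 with $u_i^*:=-u^*$ for all $i$.

*Case 1: $\Gamma=\emptyset$.* Take $I=\emptyset$. By Lemma 2.1, $A+\operatorname{int}K_\eta=Y$, so $0\in\mathrm{wMin}_l(F,X,K_\eta)$.

*Case 2: $A[y_1^*]=\emptyset$ for some $y_1^*\in\Gamma$.* Take $I=\{1\}$ and $\alpha_1:=\sigma_A(y_1^*)$.

*Case 3: (S2) fails for some $\varepsilon>0$, and $A$ is separable.* Let $(a_j)$ be dense in $A$. For $i\in I:=\mathbb N$, choose $y_i^*\in\Gamma$ with
$$\langle y_i^*,a_j\rangle>\sigma_A(y_i^*)+\varepsilon\qquad\text{for all }j\le i,$$
and put $\alpha_i:=\sigma_A(y_i^*)-1/i$. Since $(y_i^*)$ is bounded, density gives $\liminf_i(\langle y_i^*,b\rangle-\alpha_i)\ge\varepsilon$ for every $b\in A$.

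In Cases 2 and 3 we thus have
$$\inf_{i\in I}(\sigma_A(y_i^*)-\alpha_i)=0,\qquad\inf_{i\in I}(\langle y_i^*,b\rangle-\alpha_i)>0\quad\text{for all }b\in A.\tag{9}$$
The first relation implies the hypothesis of Lemma 5.1(ii). So $0\in\mathrm{wHe}_l(F,X,\Theta)$ in all three cases.

Moreover, for each $b\in A$ the set $I(b,\gamma)$ is empty for small $\gamma$. By (8), every pair $(y^*,x^*)$ in any set $T_{\eta'}$ has $x^*=u^*\ne0$. Hence (4) is impossible. This proves that (iii) implies (i) when $A$ is separable.

*Case 4: (S2) fails for some $\varepsilon>0$, and $A$ is arbitrary.* For $b\in A$, define $w_b\in\ell^\infty(\Gamma)$ by
$$w_b(y^*):=\max\{0,\ \varepsilon+\sigma_A(y^*)-\langle y^*,b\rangle\}.$$
Let $W$ be the closed linear span of these functions, and let $X$ be the Banach space $\mathbb R\times W$. Since (S2) fails, any finitely many of the $w_b$ have a common zero. Therefore $\inf_\Gamma|w|=0$ for every $w\in W$.

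Apply Lemma 5.1 with $I=\Gamma$, each functional being its own index, and with
$$\alpha_{y^*}:=\sigma_A(y^*),\qquad\langle u^*,(t,w)\rangle:=-t,\qquad\langle u^*_{y^*},(t,w)\rangle:=t-w(y^*).$$
If $t>0$, then $t-w(y^*)>0$ for some $y^*\in\Gamma$. So Lemma 5.1(ii) gives $0\in\mathrm{wHe}_l(F,X,\Theta)$.

Let $T$ be a nonempty compact subset of some $T_{\eta'}$. Take a pair in $T$, with second component $x^*$ and associated point $b\in A$. By (8),
$$\langle x^*,(0,w)\rangle\le0\quad\text{for all }w\in W\text{ with }w\ge0.\tag{10}$$
Since $w_b\ge\varepsilon/2$ on $I(b,\varepsilon/2)$, inequality (8) also gives $\langle x^*,(\varepsilon/4,w_b)\rangle\le-\varepsilon/4$.

Thus the open sets $\{(y^*,x^*):\langle x^*,(\varepsilon/4,w_b)\rangle<0\}$, $b\in A$, cover $T$. Take a finite subcover, indexed by $B\subset A$, and put $d:=(\varepsilon/4,\sum_{b\in B}w_b)$. By (10), $\langle x^*,d\rangle<0$ on all of $T$. So $\int x^*\,d\mu\neq0$ for every probability measure $\mu$ on $T$. Cases 1, 2 and 4 show that (ii) implies (i). ∎

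For separable values, the failure cannot be repaired by changing the form of the rule.

**Corollary 5.1** *Let $X\ne\{0\}$. Let $A$ be nonempty and separable, with $A+K$ convex and $\Gamma_\eta(A)\ne\emptyset$ for all $\eta$. If $A$ is not support compact, there are $F,F_0\in\mathcal F(X,A)$ such that:*

*(i) the graphs of $F+K$ and $F_0+K$ coincide on a neighbourhood of $\{0\}\times A$;*

*(ii) $0\in\mathrm{wHe}_l(F,X,\Theta)$ and $0\notin\mathrm{wHe}_l(F_0,X,\Theta)$.*

*In particular, no condition on the coderivatives at the points of $\{0\}\times A$ characterizes weak Henig proper solutions in the class $\mathcal F(X,A)$.*

*Proof* Take $F$ from Case 2 or Case 3. Let $F_0$ be the map of Lemma 5.1 with the same $u^*$ and with $I=\emptyset$. Part (i) follows from the second relation in (9), because $(y_i^*)$ and $(u_i^*)$ are bounded.

Choose $x$ with $\langle u^*,x\rangle=-1$, so that $F_0(x)=A+K-e$. For every $\eta$ we have $A\subset F_0(x)+\operatorname{int}K_\eta$. On the other hand, $F_0(x)\not\subset A+\operatorname{int}K_\eta$, since $\sigma_{F_0(x)}=\sigma_A-1$ on $\Gamma_\eta(A)\neq\emptyset$. ∎

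By Example 3.1(b), the corollary applies to the unit ball of $\ell^2$. So weak compactness of $F(x_0)$ is not enough for a coderivative rule, even when $X=\mathbb R$.

We turn to the finite rule. If $\dim X<\infty$, it is valid for every support compact $A$ by Theorem 4.3(b). The next result settles the remaining case.

**Theorem 5.2** *Let $X$ be an infinite dimensional normed space, and let $A$ be support compact with $A+K$ convex.*

*(i) The finite rule is valid for $(X,A)$ if and only if $p_\eta(A)<\infty$ for all $\eta$.*

*(ii) Given $k\in\mathbb N$, it is valid with $r\le k$ if and only if $p_\eta(A)\le k$ for all $\eta$.*

*Proof* Sufficiency in both parts follows from Theorem 4.3(b).

For necessity, fix a biorthogonal sequence $(v_j,v_j^*)_{j\ge0}$ in $X\times X^*$ with $\|v_j^*\|=1$. Such a sequence exists in every infinite dimensional normed space. We apply Lemma 5.1 with $u^*:=v_0^*$, with functionals $y_i^*\in\Gamma_\eta(A)$ whose faces are pairwise disjoint, and with $\alpha_i:=\sigma_A(y_i^*)$.

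In both constructions below, a combination of all the $u_i^*$ with positive coefficients vanishes. So for each $x$ there is $i$ with $\langle u_i^*,x\rangle\ge0$. Lemma 5.1(ii), with $a\in A[y_i^*]$, then gives $0\in\mathrm{wHe}_l(F,X,\Theta)$. Note also that (5), once normalized, expresses $0$ as a convex combination of $r$ functionals $x^*$ of the kind considered in Lemma 5.1(iii).

(ii) Suppose that $p_\eta(A)\ge k+1$. Take $I=\{1,\dots,k+1\}$, and put
$$u_i^*:=v_i^*\quad(i\le k),\qquad u_{k+1}^*:=-(v_1^*+\dots+v_k^*).$$
Each $b\in A$ lies in at most one of the chosen faces, so $I(b,\gamma)$ has at most one element for small $\gamma$. By (8) and separation, each $x^*$ lies in a segment $[v_0^*,u_i^*]$. If (5) held with $r\le k$, then $0$ would be a convex combination of $v_0^*$ and at most $k$ of the $u_i^*$. These functionals are linearly independent, a contradiction.

(i) Suppose that $p_\eta(A)=\infty$. By Lemma 3.1(iii) we may take $I=\mathbb N$. Put
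$$u_i^*:=v_1^*+\frac{v_i^*}{i}\quad(i\ge2),\qquad u_1^*:=-\sum_{i\ge2}2^{-i}u_i^*.$$
Given $b\in A$, let $i(b)$ be the index of the chosen face that contains $b$, and let $i(b):=1$ if there is none. For each $m$, we have $I(b,\gamma)\subset\{i(b)\}\cup\{i:i>m\}$ when $\gamma$ is small. Since $u_i^*\to v_1^*$ in norm, (8) and separation give
$$x^*\in\operatorname{conv}\{v_0^*,v_1^*,u_{i(b)}^*\}.$$
So (5) would give a vanishing convex combination of $v_0^*,v_1^*,u_1^*,\dots,u_m^*$ for some $m\ge1$. Evaluation at $v_{m+1}$ shows that the coefficient of $u_1^*$ is zero. All the other functionals take the value $1$ at $v_0+v_1$, a contradiction. ∎

For compact $A$, Proposition 3.2 makes part (i) explicit. The finite rule is valid in infinite dimensions exactly when, for every $\eta$, one has $A+K_\eta=\operatorname{conv}B+K_\eta$ for some finite $B\subset A$.

Our last example shows that countable sums cannot replace the integral in (4). This happens in every infinite dimensional $X$, under all the other hypotheses of Theorem 4.1.

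**Example 5.1** Let $X$ be infinite dimensional, with $(v_j,v_j^*)$ as above. Let $Y$ be the Euclidean plane, $K=\mathbb R^2_+$, $\Theta=\{y\in K:y_1+y_2=2\}$, $e=(1,1)$ and $A=\bar{\mathbb B}$. The sets $\Lambda_\eta$ consist of functionals $y_s^*:=(s,1-s)$ with $0<s<1$. Apply Lemma 5.1 with $\eta=1/2$, $I=[1/3,2/3]$, $\alpha_s:=\sigma_A(y_s^*)$, $u^*:=v_0^*$ and
$$u_s^*:=\sum_{j\ge1}2^{-j}\cos\big(j\pi(3s-1)\big)\,v_j^*.$$

The map $F$ is $K$-convex and $K$-H-u.c., and $F(0)$ is compact. To see that $F$ is $K$-compact valued, fix $x$ and note that $\langle y_s^*,k\rangle\ge\|k\|/3$ for $s\in I$ and $k\in K$. So, if $R$ is large, any point $a+\langle u^*,x\rangle e+k$ of $\Phi(x)$ with $\|k\|>R$ stays in $\Phi(x)$ when $k$ is replaced by $Rk/\|k\|$. Since $\Phi(x)$ is closed, it is the sum of a compact set and $K$.

For every $x$ we have $\int_I\langle u_s^*,x\rangle\,ds=0$, so $\langle u_s^*,x\rangle\ge0$ for some $s\in I$. Lemma 5.1(ii) gives $0\in\mathrm{wHe}_l(F,X,\Theta)$.

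Let $(y_s^*,x^*)$ belong to some $T_{\eta'}$. The associated point is $b=-y_s^*/\|y_s^*\|$. The nonnegative continuous function $s'\mapsto\langle y_{s'}^*,b\rangle-\alpha_{s'}$ on $I$ can vanish only at $s'=s$, and $s'\mapsto u_{s'}^*$ is norm continuous. By (8), $x^*\in[v_0^*,u_s^*]$ if $s\in I$, and $x^*=v_0^*$ otherwise.

Now let $\mu$ be a probability measure on such pairs with $\int x^*\,d\mu=0$. Evaluation at $v_0$ shows that $s\in I$ and $x^*=u_s^*$ almost everywhere. Evaluation at $v_j$ then gives
$$\int\cos\big(j\pi(3s-1)\big)\,d\mu=0\qquad\text{for all }j\ge1.$$
These cosines and the constants span a dense subspace of $\mathcal C(I)$. Therefore $s$ is uniformly distributed on $I$ under $\mu$. A multiplier exists by Theorem 4.3(a), but every multiplier is nonatomic.

## 6 Conclusions

For cone-convex problems satisfying (CQ) and (B), we have extended the multiplier rule of [11] to every normed decision space and every support compact value $F(x_0)$. No larger class of values is possible. In infinite dimensions, the numbers $p_\eta(F(x_0))$ determine whether the integral can always be reduced to a finite sum, and how long that sum must be.

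We do not claim that (CQ) and (B) are the weakest possible assumptions. Also, when the value is not separable, the counterexample in Case 4 of Theorem 5.1 uses a decision space that depends on the value. We have not determined which nonseparable values are admissible for a fixed decision space.

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
2. Bouza, G., Quintana, E., Tammer, C., Tuan, V.A.: The Fermat rule for set optimization problems with Lipschitzian set-valued mappings. arXiv:2107.12084
3. Crespi, G.P., Rocca, M., Schrage, C.: Variational inequalities characterizing weak minimality in set optimization. arXiv:1407.4292
4. Dörfler, D., Löhne, A.: Convex sets approximable as the sum of a compact set and a cone. J. Nonlinear Var. Anal. 8, 681–689 (2024)
5. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. arXiv:2107.12274
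6. Folland, G.B.: Real Analysis, 2nd edn. Wiley, New York (1999)
7. Göpfert, A., Riahi, H., Tammer, C., Zălinescu, C.: Variational Methods in Partially Ordered Spaces. Springer, New York (2003)
8. Hamel, A.H., Löhne, A.: Lagrange duality in set optimization. arXiv:1207.4433
9. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, 387–407 (1982)
10. Huerga, L., Jiménez, B., Novo, V.: Lagrange multipliers in convex set optimization with the set and vector criteria. Vietnam J. Math. 48, 345–362 (2020)
11. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. (2022). doi:10.1007/s10957-022-02088-x
12. Ioffe, A.D., Tihomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
13. Jahn, J.: Vectorization in set optimization. J. Optim. Theory Appl. 167, 783–795 (2015)
14. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 130–143 (1976)
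15. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
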